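# Implanting Memory with True Advice in Reinforcement Learning with Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In advice-guided reinforcement learning, a DFA tells the agent which label sequences may be rewarded. The smallest reward machine that fits this advice and the agent's experience then serves as the agent's memory. We ask what true advice can make this machine remember. We study tasks with one final reward, which arrives within a window of $w$ steps ending at a deadline $N$. If all label sequences are attainable, exact advice yields only a step counter. We show that vaguer advice can force a prescribed automaton into every fitting machine of at most twice the minimum size. For a fixed alphabet, the largest automaton size for which this is always possible is $\Theta(\min\{\sqrt N,N/w\})$. For strongly connected automata it is $\Theta(N/w)$. A qualitative version holds on every strongly connected transition graph once $N/w$ is large. There, if a given hidden automaton affects only the transition probabilities, true advice combined with ordinary q-learning yields an optimal policy.

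## 1 Introduction

A reinforcement learning (RL) agent needs memory whenever its current observation does not determine the effects of its actions. Reward machines supply such memory when the rewards depend on the history (Icarte et al. 2018), and a minimal reward machine can be inferred from experience (Xu et al. 2020). The AdvisoRL algorithm of Neider et al. (2021) lets a user guide this inference with *advice*: a deterministic finite automaton (DFA) outside of whose language no positive reward may be predicted.

Advice is meant to speed up inference, but the taxi case study of Neider et al. shows a second effect. The reward there is Markovian, so the minimal machine is useless as a memory. With suitable advice, however, the machine records whether the passenger has been picked up, and the agent solves the task.

In this paper, we ask how far this effect goes: *which memories can true advice force upon the agent?* One might expect advice to force only facts that affect whether a reward is possible, as the pickup does. One might also expect exact advice to force the most. Both expectations are wrong when the time of the reward is predictable.

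We consider tasks that end in success or failure after between $N-w+1$ and $N$ steps. Suppose first that every label sequence can be followed by either outcome. Then the labels have no bearing on whether a reward is possible, and exact advice produces a step counter. We say that advice *implants* an automaton if every fitting machine of at most twice the minimum size tracks that automaton's state. For a fixed alphabet with at least two letters, we prove the following.

- Every automaton with at most $c\min\{\sqrt N,N/w\}$ states can be implanted, where $c>0$ is a constant.
- Every strongly connected automaton with at most $cN/w$ states can be implanted.
- Both bounds are optimal up to the constant.

Our advice accepts every attainable sequence, so it acts only through statements about episodes that cannot occur. The positive results apply in particular to exact minimization. The optimality proofs use the factor two, although for $w=1$ the strongly connected bound is also optimal for exact minimization.

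We then extend the construction, without tight bounds, to any strongly connected transition graph with $N/w$ large. This gives a convergence guarantee when a given hidden automaton controls the transition probabilities on that graph. The guarantee requires ordinary q-learning in place of AdvisoRL's counterfactual updates.

**Related work** The closest work is the taxi experiment of Neider et al. (2021), whose convergence theorem assumes Markovian dynamics. Icarte et al. (2019) observed that minimal reward machines can be poor memories and proposed a different objective. Hidden automata in the dynamics are modeled by regular decision processes (Brafman and De Giacomo 2019). Wu, Liu, and Zhang (2025) learn such automata in deterministic environments, and Corazza et al. (2026) learn them from events that are possible in only one hidden phase. We keep the inference objective of AdvisoRL, and our hidden states do not change which events are possible.

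Inference with advice is a form of minimal DFA separation (Kupferman, Lavee, and Sickert 2021). It is classical that minimizing an incompletely specified machine may require splitting states (Paull and Unger 1959). Zhang and Shell (2020) give examples for combinatorial filters. We show that a step counter can be forced to split according to any prescribed automaton, and we are not aware of an earlier result of this kind.

Our construction borrows three ideas. They are the slowly mixing graphs of Wielandt (1950), the stable pairs of Culik, Karhumäki, and Kari (2002), and weighted state splitting in the spirit of Adler, Coppersmith, and Hassner (1983).

## 2 Preliminaries

Our running example is a *cue task*. The environment emits $N$ independent, uniformly random labels from $\{a,b\}$, and the agent then guesses the first one. A correct guess succeeds with probability $0.9$ and a wrong one with probability $0.1$. The policy sees only the step number and the state of the reward machine.

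**Tasks** Let $\Sigma$ be a set of $k\ge2$ ordinary labels, including $a$ and $b$. Two further labels, $\top$ and $\bot$, signal success and failure. Fix integers $1\le w\le N$, let $T=\{N-w+1,\dots,N\}$, and let $\Sigma^T$ be the set of words with length in $T$.

**Definition 1.** A *task* is an episodic environment in which every episode has a label sequence $u\top$ or $u\bot$ with $u\in\Sigma^T$. The reward is $1$ on $\top$ and $0$ on all other labels. A sequence is *attainable* if, under some policy, an episode begins with it with positive probability. The task is *free* if all sequences in $\Sigma^T\{\top,\bot\}$ are attainable.

The cue task is free and has $w=1$.

**Reward machines and advice** A reward machine $H$ is a complete deterministic Mealy machine that reads labels and outputs rewards. We write $|H|$ for its number of states and $H(u)$ for its *state* after reading $u$, and likewise for other automata.

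Following Neider et al., $H$ is *compatible* with an advice DFA $\mathfrak D$ if $\mathfrak D$ accepts every sequence on which the last output of $H$ is positive. Several advice DFAs act like their intersection, so we consider only one. Advice is *true* if it accepts all attainable sequences ending in $\top$.

We call $H$ *admissible* for $\mathfrak D$ if it is compatible with $\mathfrak D$ and gives the correct rewards on all attainable sequences. The least size of an admissible machine is $\mathrm{opt}(\mathfrak D)$.

AdvisoRL stores every trace that contradicts its current machine. It then infers a smallest compatible machine that reproduces the stored traces. It never discards true advice.

## 3 Implanting Memory

A *memory* is a complete deterministic automaton over $\Sigma$ with an initial state and no outputs. It is *strongly connected* if every state can be reached from every other. A memory $Y$ *refines* a memory $Z$ if $Y(u)=Y(v)$ implies $Z(u)=Z(v)$.

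**Definition 2.** In a free task, $H$ *remembers* $Z$ if $H(u)=H(v)$ implies $Z(u)=Z(v)$ for all $u,v\in\Sigma^{\le N}$. True advice $\mathfrak D$ *implants* $Z$ if every admissible machine with at most $2\,\mathrm{opt}(\mathfrak D)$ states remembers $Z$.

The factor two ensures that the memory survives any tie-breaking, and even approximate minimization. The *capacity* $\mathrm{cap}(N,w)$ is the largest $z$ such that every memory with at most $z$ states can be implanted. We define $\mathrm{cap}^{\mathrm{sc}}(N,w)$ in the same way for strongly connected memories.

We will move between machines and DFAs over $\Sigma$. Call a state of $H$ *accepting* if its output on $\top$ is positive, and let $L_H\subseteq\Sigma^*$ be the resulting language. For a DFA $G$ over $\Sigma$, let $\mathfrak D_G$ be the advice that rejects exactly the sequences $u\top$ with $u\in\Sigma^*\setminus L(G)$.

The *clock* is the machine with states $0,\dots,N$ and a sink that counts ordinary labels. It outputs $1$ at the end of each sequence in $\Sigma^T\top$ and $0$ otherwise.

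**Lemma 1.**

1. *In any task, if $\Sigma^T\subseteq L(G)$, then $\mathfrak D_G$ accepts every attainable sequence and $\mathrm{opt}(\mathfrak D_G)\le|G|$.*
2. *Let $H$ be admissible, and let $A$ be a DFA with $\Sigma^T\subseteq L(A)\subseteq L_H$. Then some admissible machine with $|A|+1$ states has the same runs on $\Sigma^*$ as $A$.*
3. *In a free task, the clock is admissible for all true advice, so $\mathrm{opt}\le N+2$. For the exact advice $\Sigma^T\top$, the state of a minimal machine after $u\in\Sigma^{\le N}$ depends only on $|u|$.*

*Proof.* For (1), let $G$ stay in place on labels outside $\Sigma$. Let it output $1$ on $\top$ in accepting states and $0$ otherwise. For (2), define the outputs of $A$ in the same way, but send labels outside $\Sigma$ to a new sink with zero outputs.

The first claim of (3) is immediate. Under exact advice, the suffix $a^{N-t}\top$ distinguishes a word of length $t\le N$ from every longer word. The lengths $0,\dots,N+1$ therefore occupy $N+2$ disjoint sets of states. In a minimal machine, each of these sets is a singleton. ∎

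A machine smaller than the clock has a weakness. Every state it can ever reach on $\Sigma^*$ is reachable by the deadline, so it must still predict success after some continuation. Advice about very long, unattainable sequences therefore constrains the states used in real episodes.

## 4 Reinforcement Learning with Implanted Memory

We first construct the advice and prove matching limits, both for free tasks. We then turn to general transition graphs and to policies.

### Constructing the Advice

Our advice runs the desired memory alongside a cyclic counter that occasionally slips forward. Few slips fit into a real episode, so the counter lies in a known arc when the reward arrives. If a machine confuses two memory states, however, a long word makes the counter slip repeatedly for one of them and not for the other. Eventually the two counter values no longer fit into one arc.

**Preserving differences** Two memory states may merge before we can exploit their difference, so we first refine the memory. Fix $\Sigma_0\subseteq\Sigma$ containing $a$ and $b$, and let $\kappa=|\Sigma_0|$. Two states are *unmergeable* if no word over $\Sigma_0$ sends them to the same state.

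**Lemma 2.** *Every memory $Z$ with $z$ states is refined by a memory $Y$ with at most $8\kappa^2z$ states in which any two distinct states are sent to unmergeable states by some word over $\Sigma_0$. If $Z$ is strongly connected, $Y$ can be chosen strongly connected.*

*Proof.* Consider the following linear system, indexed by the states of $Z$:
$$\mu(q)=1+\frac1{2\kappa}\sum_{\sigma\in\Sigma_0}\ \sum_{q':\,q'\sigma=q}\mu(q').$$
The matrix on the right is nonnegative with column sums $1/2$. Its geometric series gives a solution with $\mu\ge1$ and $\sum_q\mu(q)=2z$.

Replace each $q$ by $\lfloor\mu(q)\rfloor$ copies, and let $X$ be the set of all copies. For every $\sigma\in\Sigma_0$,
$$\sum_{q':\,q'\sigma=q}\lfloor\mu(q')\rfloor\le2\kappa(\mu(q)-1)\le2\kappa\lfloor\mu(q)\rfloor .$$
Hence $\sigma$ can act on $X$ so that it sends copies of $q'$ to copies of $q'\sigma$ and is at most $2\kappa$-to-one. Choose $\chi_\sigma\colon X\to\mathbb Z_{2\kappa}$ to take distinct values on distinct states with the same $\sigma$-successor. Letters outside $\Sigma_0$ lead to an arbitrary copy of the correct state and have $\chi_\sigma=0$.

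Let $Y=X\times\mathbb Z_{2\kappa}\times\mathbb Z_{2\kappa}$, with any initial state above that of $Z$, and set
$$(p,c,h)\,\sigma=\begin{cases}(p\sigma,\chi_\sigma(p),h+c)&\text{if }\sigma=a,\\ (p\sigma,\chi_\sigma(p),h)&\text{otherwise.}\end{cases}$$

Take distinct states $(p,c,h)$ and $(p',c',h')$, and suppose first that $p=p'$. Read $b$ if $h\ne h'$, and read $a$ otherwise. The resulting states differ in exactly the third component, and every letter preserves this property.

Now let $p\ne p'$. If $p$ and $p'$ are unmergeable in $X$, we are done. Otherwise, read a shortest word over $\Sigma_0$ that merges them. Its last letter produces different second components, so the previous case applies.

If $Z$ is strongly connected, restrict $Y$ to a strongly connected component that no transition leaves. This component projects onto all of $Z$, so it contains a suitable initial state. ∎

**A counter that slips** Let $Y$ be given by Lemma 2, with $n$ states and initial state $y_0$. The construction takes two integers $K,\pi\ge1$. It also takes a map $\mathrm{cl}\colon Y\to\mathbb Z_\pi$ with $\mathrm{cl}(y_0)=0$ and $\mathrm{cl}(y\sigma)=\mathrm{cl}(y)+1$, which exists trivially for $\pi=1$. Put
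$$m=\lfloor N/K\rfloor,\qquad W=w-1+\pi m,\qquad f=2w+2m .$$
Since $(\pi-1)(2w-1)\ge0$, we have
$$\pi f>2W+\pi. \tag{1}$$

The set of *base states* is
$$B=\{(y,\varphi)\in Y\times\mathbb Z_{\pi f}\ :\ \varphi\equiv\mathrm{cl}(y)\pmod\pi\},$$
with transitions $(y,\varphi)\sigma=(y\sigma,\varphi+1)$. Thus $|B|=nf$. We call $\varphi$ the *phase*. Finally, we need distinct base states $e_1,\dots,e_r$, called *entries*, with the following property.

> **(E)** From every base state, some entry can be reached by a word over $\Sigma_0$ that has no factor $ba^K$.

A state of the DFA $G$ consists of a base state and a *timer*. The timer is either idle or a pair $(i,j)$ with $1\le i\le r$ and $0\le j\le K+i$. Initially, the base state is $(y_0,0)$ and the timer is idle. On a letter $\sigma$, the base state $p$ moves to $p\sigma$, and the first applicable rule below is used.

1. If $\sigma=b$ and the timer is $(i,K+i)$, a *slip* occurs: the phase gains an extra $\pi$ and the timer becomes idle.
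2. If $\sigma=b$ and $p=e_i$, the timer becomes $(i,0)$.
3. If $\sigma=a$ and the timer is $(i,j)$ with $j<K+i$, it becomes $(i,j+1)$.
4. Otherwise, the timer becomes idle.

A state is accepting if its phase is congruent modulo $\pi f$ to one of $N-w+1,\dots,N+\pi m$. Each slip is preceded by its own run of at least $K$ letters $a$. A word of length at most $N$ therefore causes at most $m$ slips, and so $\Sigma^T\subseteq L(G)$.

We keep only the reachable states. In these, the timer value $(i,j)$ determines the base state $e_iba^j$. Hence
$$|G|\le nf+r(K+r+1). \tag{2}$$

**Lemma 3.** *Let $R$ be a symmetric set of pairs of states of $G$ that is closed under reading a common letter of $\Sigma_0$. Suppose that each pair in $R$ is sent to two accepting states by some word that causes no slip in either component. Then the two states of each pair have the same $Y$-component.*

*Proof.* Words without slips preserve phase differences. So the phase difference of each pair in $R$ is congruent to an integer in $[-W,W]$, which is unique by (1). Call this integer the *lead* of the pair. Call a pair *split* if its lead is nonzero or its $Y$-components are unmergeable.

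Suppose some pair in $R$ has different $Y$-components. Slips do not affect $Y$, so Lemma 2 yields a split pair in $R$. Choose a split pair whose lead $\Delta$ is maximal. By symmetry, $\Delta\ge0$.

From this pair, read $a^{K+r+1}$, which leaves both timers idle. Then read a word given by (E) that takes the first base state to an entry $e_i$. This word has no factor $ba^K$, so neither component slips during it or on the next letter. Because the pair was split, the base states are still different. In particular, the second one is not $e_i$.

Now read $ba^{K+i}b$. The first component slips on the last letter. Just before that letter, the second timer is idle or equals $(i',K+i)$ with $i'\ne i$, so the second component does not slip.

The resulting pair lies in $R$, and its lead $\Delta'$ is congruent to $\Delta+\pi$ modulo $\pi f$. As $|\Delta+\pi-\Delta'|\le2W+\pi$, inequality (1) gives $\Delta'=\Delta+\pi>0$. This pair is split and has a larger lead, a contradiction. ∎

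**Choosing the parameters** Two choices of entries now give our main result.

**Theorem 1.** *Consider a free task and a memory $Z$ with $z$ states. Suppose that*

- *(a) $z\le\min\{\sqrt N,N/w\}/512$, or*
- *(b) $Z$ is strongly connected and $z\le N/(512k^2w)$.*

*Then there is advice $\mathfrak D$, accepting all attainable sequences, such that $\mathrm{opt}(\mathfrak D)\le N/2$ and every admissible machine with at most $N+1$ states remembers $Z$. In particular, $\mathfrak D$ implants $Z$. In case (a), moreover, $\mathrm{opt}(\mathfrak D)\le64z(w+2\sqrt N)$.*

*Proof.* In case (a), take $\Sigma_0=\{a,b\}$, so that $n\le32z\le\min\{\sqrt N,N/w\}/16$. Let $\pi=1$ and $K=\lceil\sqrt N\rceil$. Choose one entry on each cycle of the map $p\mapsto pa$ on $B$. Then (E) holds with words in $a^*$.

Above an $a$-cycle of $Y$ of length $\lambda$ lie $\gcd(\lambda,f)\le\lambda$ cycles of $B$, so $r\le n$. By (2),
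$$|G|\le n(2w+3\sqrt N+n+2)\le n(2w+4\sqrt N)\le 3N/8 .$$

In case (b), take $\Sigma_0=\Sigma$ and $Y$ strongly connected, so that $nw\le N/64$. Let $\pi$ be the greatest common divisor of the lengths of the closed walks at $y_0$. All words leading from $y_0$ to $y$ have the same length modulo $\pi$, and we let $\mathrm{cl}(y)$ be this residue. Take $K=\lceil2\sqrt{nN}\rceil+2nw$ and the single entry $(y_0,0)$.

Every base state can reach some $(y_0,\varphi)$, where $\varphi$ is a multiple of $\pi$. Modulo $\pi f$, the lengths of closed walks at $y_0$ give all multiples of $\pi$. So the entry is reachable from every base state, by a word shorter than
$$|B|=2nw+2nm\le2nw+\sqrt{nN}\le K .$$
This proves (E). Since $N\ge64$, bound (2) gives $|G|\le4nw+3\sqrt{nN}+3\le N/2$.

In both cases, let $\mathfrak D=\mathfrak D_G$. Lemma 1(1) gives the size bounds. Let $H$ be admissible with $|H|\le N+1$, and put
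$$R=\{(G(u),G(v)) : u,v\in\Sigma^*,\ H(u)=H(v)\}.$$
This set is symmetric and closed under letters.

If $H(u)=H(v)$, then this state is also reached by some $u'\in\Sigma^{\le N}$. For $j=N-|u'|$, the sequence $u'a^j\top$ is attainable. Hence $H$ outputs $1$ at the end of both $ua^j\top$ and $va^j\top$. By compatibility, $G$ accepts $ua^j$ and $va^j$. The word $a^j$ causes no slip, so Lemma 3 applies to $R$. Thus $H(u)=H(v)$ implies $Y(u)=Y(v)$, and hence $Z(u)=Z(v)$. ∎

### Limits of Advice

Two simple memories show that neither condition in Theorem 1 can be relaxed by more than a constant factor.

**Theorem 2.** *In a free task with $N\ge2$, no true advice implants either of the following memories:*

1. *the number of letters $b$ modulo $z$, for any $z\ge\max\{2,N/w\}$;*
2. *the list recording, for each of the first $d$ labels read so far, whether it is $b$, where $d$ is the least integer with $4^d\ge2(N+2)$.*

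*The first memory is strongly connected. The second has $2^{d+1}-1<8\sqrt N$ states.*

*Proof.* Suppose the memory is implanted. Let $H$ be a minimal admissible machine, with $s$ states.

(1) The clock confuses the words $a$ and $b$, so it must have more than $2s$ states. Hence $s\le(N+1)/2$. Every state reachable on $\Sigma^*$ is reached by a word shorter than $s$. Since $H$ remembers the count, these states fall into $z$ nonempty classes, which $a$ preserves and $b$ permutes cyclically. The smallest class contains an $a$-cycle of length $\lambda\le s/z\le w$.

Let $p$ lie on this cycle, and let $x$ be a shortest word over $\Sigma$ leading to $p$. Any state reachable from $p$ on $\Sigma^*$ is reached by a word $v$ with $|xv|\le2s-2\le N$. Since $\lambda\le w$, some word $xa^{i\lambda}v$ has its length in $T$. All these states are therefore accepting.

Consequently, turning the $\Sigma$-transitions of $p$ into self-loops leaves $L_H$ unchanged. Lemma 1(2) now gives an admissible machine with $s+1\le2s$ states that confuses $x$ and $xb$. As $|xb|\le N$, this is a contradiction.

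(2) Note that $2\le d\le N$ and $4^d<8(N+2)\le16N$, which gives the size bound. For $x\in\{a,b\}^d$, let
$$Q_x=\{H(xv): v\in\Sigma^*,\ |xv|\le N\}.$$
These $2^d$ sets are nonempty and disjoint, so $s\ge4$. Since $s\le N+2$, the two smallest sets, $Q_x$ and $Q_{x'}$, satisfy
$$|Q_x|\,|Q_{x'}|\le s^2/4^d\le s/2 .$$

View $H$ as a DFA over $\Sigma$ and add the states $Q_x\times Q_{x'}$. A pair moves componentwise and accepts if both components do. Transitions that would leave this set go to a new rejecting sink. Redirect the last transition of the run on $x$, and that of the run on $x'$, to $(H(x),H(x'))$. The language can only shrink.

The new DFA still accepts $\Sigma^T$. Indeed, $H$ remembers the list, so within $N$ steps it visits the source of a redirected transition only at time $d-1$. Suppose a word in $\Sigma^T$ takes such a transition and continues with $v$. Then $xv$ and $x'v$ both lie in $\Sigma^T$, so the run stays in $Q_x\times Q_{x'}$ and accepts.

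Lemma 1(2) yields an admissible machine with at most $s+s/2+2\le2s$ states. It confuses $x$ and $x'$, a contradiction. ∎

Both capacities are at least $1$, so the following bounds determine their order for each fixed $k$.

**Corollary 1.** *For $N\ge2$ and $1\le w\le N$,*
$$\Big\lfloor\tfrac1{512}\min\{\sqrt N,N/w\}\Big\rfloor\le\mathrm{cap}(N,w)\le\min\{8\sqrt N,N/w\},$$
$$\Big\lfloor\tfrac{N}{512k^2w}\Big\rfloor\le\mathrm{cap}^{\mathrm{sc}}(N,w)\le N/w .$$

Theorem 2 uses the factor two in Definition 2. For exactly minimal machines, our only limit is their size, at most $N+2$. This already makes Theorem 1(b) optimal for $w=1$ and fixed $k$. Recording which of the last $\lceil\log_2(N+3)\rceil$ labels were $b$ is a strongly connected memory of size $O(N)$. For $N\ge3$, it reaches more than $N+2$ states within $N$ steps.

### General Transition Graphs

We now drop the assumption that the task is free. Let $\Gamma$ be a finite, strongly connected directed graph with edge labels in $\Sigma$ and an initial vertex $o$. A task *follows* $\Gamma$ if two conditions hold:

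- its attainable sequences in $\Sigma^*$ are the labels of the walks from $o$ of length at most $N$;
- some goal vertex can be reached from $o$ in exactly $N$ steps, and $u\top$ is attainable whenever $u$ labels such a walk.

**Theorem 3.** *For every such graph $\Gamma$ and every memory $Z$, there is a constant $C$ with the following property. Every task that follows $\Gamma$ and has $N\ge Cw$ admits true advice $\mathfrak D$ such that:*

1. *$\mathrm{opt}(\mathfrak D)\le C(w+\sqrt N)$;*
2. *if $H$ is admissible with $|H|\le2\,\mathrm{opt}(\mathfrak D)$, and $u,v$ label walks of equal length from $o$ to the same vertex, then $H(u)=H(v)$ implies $Z(u)=Z(v)$.*

*Proof.* If the length of a walk from $o$ determines its label sequence, take the advice that accepts everything. Otherwise, take two equally long walks from $o$ with different labels, close both at $o$, and repeat each until their lengths agree. This gives closed walks with labels $\alpha\ne\beta$ and a common length $\ell$. Let $g$ be the number of vertices. Constants below depend only on $\Sigma$, $\Gamma$, and $Z$, and $N/w$ is assumed sufficiently large.

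We cut the input into blocks of length $\ell$ and let $\alpha,\beta$ play the roles of $a,b$. Let $\bar Z$ be the memory over $\Sigma^\ell$ that stores the last $g$ blocks (all blocks, if there are fewer) and the state of $Z$ before them. Let $G$ be the DFA from the proof of Theorem 1(a) for $\bar Z$, deadline $\lfloor N/\ell\rfloor$, and window $w$.

Let $\hat G$ simulate $G$ over $\Sigma$ by storing the incomplete block, and let it accept when $G$ does. Then $\Sigma^T\subseteq L(\hat G)$ and $|\hat G|=O(w+\sqrt N)$. Take $\mathfrak D=\mathfrak D_{\hat G}$. Lemma 1(1) gives the first claim. Moreover, any $H$ as in the second claim satisfies $g\ell|H|\le N/2$.

Let $R$ consist of the pairs $(G(u),G(v))$ where $u$ and $v$ are block sequences that label closed walks at $o$ and satisfy $H(u)=H(v)$. This set is symmetric and closed under $\alpha$ and $\beta$.

Consider such a pair. In the product of $H$, $\Gamma$, and $\mathbb Z_\ell$, the state $(H(u),o,0)$ is reached by a word $u'$ with $|u'|\le N/2$. Likewise, some walk from $o$ to the goal has a label $\eta$ with $|\eta|<g\ell$ and $|\eta|\equiv N\pmod\ell$. Thus $u'\alpha^j\eta\top$ is attainable for some $j\ge N/(2\ell)-g$. By admissibility, $\hat G$ accepts both $u\alpha^j\eta$ and $v\alpha^j\eta$.

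This continuation causes no slip. Since $K=\Theta(\sqrt N)$ and $r=O(1)$, we have $j>K+r$, so both timers are idle after $\alpha^j$. Fewer than $g\le K$ blocks then remain. Lemma 3 therefore gives $\bar Z(u)=\bar Z(v)$.

Finally, let $u,v$ be as in the second claim, with $H(u)=H(v)$. From their common endpoint, some walk with label $x$ leads to $o$ with $\ell$ dividing $|ux|$: return to $o$, then repeat the whole closed walk $\ell-1$ more times. A shortest such walk has $|x|<g\ell$. By the above, $\bar Z(ux)=\bar Z(vx)$. This value determines the state that $Z$ had $|x|$ steps earlier, so $Z(u)=Z(v)$. ∎

### Reaching an Optimal Policy

Suppose the agent moves along $\Gamma$, has finitely many actions, and observes its vertex and the step number. We say that $Z$ *governs the dynamics* if the distribution of the next label and vertex depends only on this observation, the action, and the state of $Z$.

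AdvisoRL uses each transition to update the q-functions of all machine states. This is unsound when the dynamics depend on the machine state (see Icarte et al. 2019), so we update only the q-function of the current state. We start from the one-state machine with zero outputs and run every episode to its end. Exploration is $\varepsilon$-greedy for a fixed $\varepsilon>0$. The $t$-th update of a q-value has step size $1/(t+1)$.

**Theorem 4.** *Suppose $Z$ governs the dynamics of a task as in Theorem 3, and the agent receives the advice of that theorem. Then this version of AdvisoRL almost surely converges to a policy that is optimal, for the given discount factor $\gamma<1$, among all history-dependent policies. In a free task, the same holds for any advice that implants $Z$.*

*Proof.* There are finitely many traces, and a stored trace never contradicts a later machine. So the machine changes only finitely often. Each attainable trajectory has probability bounded away from zero in every episode, and thus almost surely occurs infinitely often. The final machine $H$ is therefore admissible.

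This machine is minimal for a subset of the traces, so $|H|=\mathrm{opt}(\mathfrak D)$. Restricting outputs to the observed values $0$ and $1$ does not affect this, since replacing positive outputs by $1$ and all others by $0$ preserves admissibility.

By Theorem 3 or Definition 2, the vertex, the step number, and the state of $H$ together determine the state of $Z$. The attainable triples thus form a finite Markov decision process, whose optimal policies are optimal among all history-dependent ones.

In a finite discounted process, q-learning converges almost surely to the optimal q-values if each state-action pair receives step sizes in $[0,1)$ with infinite sum and finite sum of squares (Watkins and Dayan 1992). All attainable pairs are visited infinitely often, so this condition holds. ∎

Writing the advice requires knowing $\Gamma$, $Z$, $N$, and $w$, but none of the transition probabilities.

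## 5 Case Studies

We illustrate the results with two examples that can be worked out by hand.

### Case Study I: The Cue Task

Without advice, the minimal machine has one state. With exact advice, it records only the step number, by Lemma 1(3). Either way, the guess is independent of the cue and succeeds with probability $1/2$.

Now let $N\ge25$ and give the following advice:

> If the first label is $a$, success requires the number of steps to be congruent to $N$ modulo $5$. If it is $b$, success requires the same congruence modulo $7$.

This is $\mathfrak D_G$ for a DFA $G$ with $1+5+7=13$ states, and it is true.

Suppose an admissible machine with at most $26$ states confuses two words with different first labels. From their common state, reading $a$ repeatedly leads to a cycle. That cycle is reachable within $N$ steps, so it contains an accepting state. Compatibility forces the length of the cycle to be divisible by both $5$ and $7$, which is impossible with $26$ states. Confusing the empty word with another word reduces to this case by appending a letter.

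The advice thus implants the cue. By Theorem 4, for $\gamma>0$ the learned policy succeeds with probability $0.9$. Making this advice exact would lower that probability to $1/2$.

### Case Study II: A Noisy Taxi

The taxi advice of Neider et al. is true because a pickup label precedes every delivery. Suppose instead that sensor noise makes the task free, and that delivery can occur at any time up to the limit. Then $w=N$, and true advice can implant only memories that the clock already remembers.

To see this, suppose that advice implants a memory which the clock does not remember. Then a minimal machine $H$ has $s\le(N+1)/2$ states. Every state reached by a nonempty word is reached by one whose length lies in $T$, so $\Sigma^+\subseteq L_H$.

Lemma 1(2) gives an admissible three-state machine that records only whether the episode has begun. This machine has at most $2s$ states unless $s=1$, in which case $H$ itself records nothing. Both cases contradict Definition 2.

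## 6 Conclusion

When the time of the reward is sufficiently predictable, true advice can dictate what a minimal reward machine remembers, including events that never affect whether a reward is possible. For free tasks over a fixed alphabet, we determined up to constant factors how much memory can be forced into all machines within a factor two of the minimum.

Two questions remain open. The first is whether exact minimization permits larger memories than Theorem 2 allows. The second is whether the factor $k^2$ in the strongly connected case can be removed.

## References

Adler, R. L.; Coppersmith, D.; and Hassner, M. 1983. Algorithms for Sliding Block Codes. *IEEE Trans. Inf. Theory* 29(1): 5–22.

Brafman, R. I.; and De Giacomo, G. 2019. Regular Decision Processes: A Model for Non-Markovian Domains. In *IJCAI*.

Corazza, J.; Kaminskyi, D.; Lutz, S.; Nossol, P.; Partovi Aria, H.; Xu, Z.; and Neider, D. 2026. Temporal-Causal Inference for Reinforcement Learning via Automata Learning. arXiv:2609.07461.

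Culik, K.; Karhumäki, J.; and Kari, J. 2002. A Note on Synchronized Automata and Road Coloring Problem. *Int. J. Found. Comput. Sci.* 13(3): 459–471.

Icarte, R. T.; Klassen, T. Q.; Valenzano, R. A.; and McIlraith, S. A. 2018. Using Reward Machines for High-Level Task Specification and Decomposition in Reinforcement Learning. In *ICML*.

Icarte, R. T.; Waldie, E.; Klassen, T. Q.; Valenzano, R. A.; Castro, M. P.; and McIlraith, S. A. 2019. Learning Reward Machines for Partially Observable Reinforcement Learning. In *NeurIPS*.

Kupferman, O.; Lavee, N.; and Sickert, S. 2021. Certifying DFA Bounds for Recognition and Separation. arXiv:2107.01566.

Neider, D.; Gaglione, J.-R.; Gavran, I.; Topcu, U.; Wu, B.; and Xu, Z. 2021. Advice-Guided Reinforcement Learning in a non-Markovian Environment. In *AAAI*.

Paull, M. C.; and Unger, S. H. 1959. Minimizing the Number of States in Incompletely Specified Sequential Switching Functions. *IRE Trans. Electron. Comput.* EC-8(3): 356–367.

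Watkins, C. J. C. H.; and Dayan, P. 1992. Q-Learning. *Machine Learning* 8: 279–292.

Wielandt, H. 1950. Unzerlegbare, nicht negative Matrizen. *Math. Z.* 52: 642–648.

Wu, Y.; Liu, J.; and Zhang, L. 2025. Inferring Reward Machines and Transition Machines from Partially Observable Markov Decision Processes. arXiv:2508.01947.

Xu, Z.; Gavran, I.; Ahmad, Y.; Majumdar, R.; Neider, D.; Topcu, U.; and Wu, B. 2020. Joint Inference of Reward Machines and Policies for Reinforcement Learning. In *ICAPS*, 590–598.

Zhang, Y.; and Shell, D. A. 2020. Cover Combinatorial Filters and their Minimization Problem. arXiv:2002.07153.
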